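# A water-filling bound on the efficiency of robust longitudinal regression under cellwise outliers

Claude

*Autonomous unpublished manuscript*

**Summary.** This paper studies how much of the precision gained from within-subject correlation survives when a fraction $\varepsilon$ of the responses are outliers. The model is linear, the clean errors are Gaussian, and the outlier positions are independent of the clean errors. The covariates are centered, have a separable covariance and are independent of the contaminated errors. For every correlation matrix and every cluster size, the Fisher information is bounded below by a water-filling formula in the eigenvalues of the clean problem. A construction shows that the formula is sharp to first order: for small $\varepsilon$ and large clusters, every spectrum has error and covariate covariances that attain it up to a factor $1-o(1)$ in $\varepsilon$. In contrast, equations that transform each residual separately, such as the Tukey biweight equations of Fu, Li and Wang, cannot guarantee information above $0.34/\varepsilon$ per standardized measurement, whatever the score, weights and working correlation. Given a preliminary estimator and a minimum signal condition, a smooth-threshold equation with a joint score has the oracle property and comes arbitrarily close to the full information, for fixed cluster size and $p^3/n\to0$.

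## 1 Introduction

Repeated measurements on one subject are usually correlated, and using this correlation can greatly reduce the variance of a regression estimate. Single measurements are also often wrong. Such errors are called cellwise outliers (Alqallaf et al., 2009), and in a long series they affect almost every subject. It is therefore important to know how much of the gain from correlation a robust method can keep.

Li et al. (2013) selected variables in longitudinal models by combining generalized estimating equations (GEE) with the smooth-threshold device of Ueki (2009). Fan et al. (2012) applied Huber's score to the residuals, and Lv et al. (2015) used an exponential squared loss. Fu, Li and Wang (2020) proposed the RTGEE method, which uses Tukey's biweight score, leverage weights and an unstructured working correlation matrix. They gave an oracle property for $p^3/n\to0$, and found in simulations that their working matrix is competitive with the true one. However, all three robust methods transform each residual separately before the correlation is used. Comparisons among them do not show how much improvement is possible.

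For independent errors, the benchmark is due to Huber (1964). The least Fisher information of an $\varepsilon$-contaminated standard normal law is
$$I_H(\varepsilon)=1-\{2+o(1)\}\,\varepsilon\log(1/\varepsilon),\qquad \varepsilon\to0. \tag{1}$$
Portnoy (1977) studied weakly dependent errors, and Collins and Wiens (1985) studied multivariate problems in which whole observations are contaminated. For cellwise outliers, Loh and Tan (2018) and Lounici and Pacreau (2023) obtained error rates for precision and covariance matrices; Hubert et al. (2026) give a review.

The closest bound that we know concerns additive outliers independent of the clean errors. There, the oracle inequality of Leung and Barron (2006) and the identity of Brown (1971) imply that the information loss, averaged over directions, is $O(\varepsilon\log(1/\varepsilon))$. This does not give the constant in (1). Nor does it say how much survives in the most informative directions, which can determine the variance under strong correlation.

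In this article, we bound the whole spectrum of the Fisher information matrix, for every correlation matrix and for outlying values that may depend on the clean errors. We then construct examples showing that the resulting water-filling formula is sharp to first order in $\varepsilon$ for large clusters. We also find a ceiling for componentwise scores, and show that a joint score can exceed it by an arbitrarily large factor.

The lower bound uses an inequality of Efroimovich (1979). It also uses the fact that whitening turns cellwise outliers into a sparse regression signal (Raymaekers and Rousseeuw, 2021). The construction uses the sparse superposition codes of Joseph and Barron (2012) at a rate above capacity. With equal signal variances, the failure of recovery at such rates is the all-or-nothing phenomenon of Reeves et al. (2019); see also Barbier et al. (2016). Here we need the Fisher information in each coordinate, with small relative error and for arbitrary unequal variances.

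Section 2 describes the model and the estimating equations. Section 3 states the results, Section 4 gives two examples, and Section 5 concludes. All proofs are in the Appendix.

## 2 Robust GEE under cellwise contamination

Suppose that $n$ independent and identically distributed subjects follow
$$Y_i=X_i\beta+u_i,$$
where $Y_i\in\mathbb R^m$, the $m\times p$ matrix $X_i$ has rows $x_{ij}^T$, and $u_i$ has law $F$. Throughout, $X_i$ is independent of $u_i$, and
$$EX_i=0,\qquad E(x_{ij}x_{il}^T)=\Omega_{jl}\Sigma . \tag{2}$$
Here $\Omega$ and $\Sigma$ are positive definite, and are scaled so that $\Sigma_{11}=1$. Thus $E(X_i^TMX_i)=\operatorname{tr}(\Omega M)\Sigma$ for every fixed matrix $M$.

Let $R$ be a positive definite correlation matrix and let $0<\varepsilon\le1/2$. The neighborhood $\mathcal F(R,\varepsilon)$ consists of the laws of all vectors $u$ such that
$$u_j=e_j\quad\text{for } j\notin B.$$
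Here $e\sim N(0,R)$, and $B\subseteq\{1,\dots,m\}$ is a random set, independent of $e$, with $E|B|\le\varepsilon m$. The values $u_j$ for $j\in B$ may depend on $e$ and on each other.

We write $\mathcal F_0(R,\varepsilon)$ for the subclass in which cells enter $B$ independently with probability $\varepsilon$, and $(B,u-e)$ is independent of $e$.

### 2.1 Methodology

Suppose that $u$ has a density $f$ whose square root has a square integrable weak gradient. Put
$$\mathcal I(u)=\int\frac{\nabla f\,\nabla f^T}{f},\qquad J(F)=\operatorname{tr}\{\Omega\,\mathcal I(u)\}.$$
Otherwise put $J(F)=\infty$. We use two standard facts. First, $\mathcal I$ is convex in the law of $u$. Second,
$$J(F)=\sup_\Psi\Lambda(\Psi),\qquad \Lambda(\Psi)=E\big[2\operatorname{tr}\{\Omega\dot\Psi(u)\}-\Psi(u)^T\Omega\Psi(u)\big], \tag{3}$$
where $\Psi$ ranges over smooth compactly supported maps $\mathbb R^m\to\mathbb R^m$ and $\dot\Psi$ is the Jacobian.

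When $J(F)$ is finite, the information about $\beta$ in one subject is $J(F)\Sigma$. For fixed $p$, no regular estimator has asymptotic covariance smaller than $\{J(F)\Sigma\}^{-1}$, even if $F$ is known (van der Vaart, 1998, Chapter 8).

Let $\mu_1\ge\dots\ge\mu_m$ be the eigenvalues of $R^{-1}\Omega$, and put $\mu(x)=\mu_{\lceil mx\rceil}$ for $0<x\le1$. Without outliers, $J(F)=m\int_0^1\mu(x)\,dx$. Let $h(\varepsilon)=-\varepsilon\log\varepsilon-(1-\varepsilon)\log(1-\varepsilon)$, and define
$$\eta(\varepsilon)=\inf_{s>0}\,(1+1/s)\{2h(\varepsilon)+\varepsilon\log(1+s)\}.$$
The inequality $\eta\ge2h$ and the choice $s=\log(1/\varepsilon)$ show that $\eta(\varepsilon)\sim2\varepsilon\log(1/\varepsilon)$ as $\varepsilon\to0$. The water-filling value is
$$W_\varepsilon(\mu)=\int_\varepsilon^1\min\{\mu(x),\nu\}\,dx,\qquad\text{where }\nu\text{ solves}\quad\int_\varepsilon^1\log_+\frac{\mu(x)}{\nu}\,dx=\eta(\varepsilon). \tag{4}$$
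In words, we delete the largest fraction $\varepsilon$ of the eigenvalues. We then cut the others down to a level $\nu$, chosen so that their log-determinant falls by $m\eta(\varepsilon)$.

A *componentwise* estimating equation has the form
$$\sum_{i=1}^nA(X_i)\{\psi(Y_i-X_i\beta)-E\psi(u)\}=0,\qquad \psi(u)=(\psi_1(u_1),\dots,\psi_m(u_m))^T. \tag{5}$$
Each $\psi_j$ is bounded, Lipschitz and nonconstant, and $A$ is any square integrable $p\times m$ matrix function. Put $K=\operatorname{Cov}\psi(u)$, $\Gamma=\operatorname{diag}\{E\psi_j'(u_j)\}$ and $D=E\{A(X)\Gamma X\}$. When $D$ is invertible, the sandwich covariance is
$$V=D^{-1}E\{A(X)KA(X)^T\}D^{-T}.$$
With its scale, tuning constant, weights and working correlation at their limits, RTGEE is of the form (5).

### 2.2 Algorithm

To go beyond (5), we let the score depend on the whole residual vector. The following procedure combines series estimation of the score (Bickel, 1982; Newey, 1988) with smooth thresholding. Fix an integer $L$. Fix also a sequence $\Psi_1,\Psi_2,\dots$ that is dense among the maps in (3), for uniform convergence of maps and their first derivatives.

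**Step 1.** Compute a preliminary estimator $\tilde\beta$ from the first $n_0$ subjects. For the other $n_1=n-n_0$ subjects, put $r_i=Y_i-X_i\tilde\beta$. All sums below are over these subjects.

**Step 2.** Let $\bar x_i$ be the first column of $X_i$. For $l,l'\le L$, compute
$$\hat a_l=\frac1{n_1}\sum_i\bar x_i^T\dot\Psi_l(r_i)\bar x_i,\qquad \hat C_{ll'}=\frac1{n_1}\sum_i\{\bar x_i^T\Psi_l(r_i)\}\{\bar x_i^T\Psi_{l'}(r_i)\}.$$
Put $\hat\omega=(\hat C+L^{-1}I)^{-1}\hat a$ and $\hat\Psi=\sum_l\hat\omega_l\Psi_l$.

**Step 3.** For $\lambda,\tau>0$, put $\hat\delta_j=\min\{1,\lambda/|\tilde\beta_j|^{1+\tau}\}$ and $\Delta=\operatorname{diag}(\hat\delta_j)$. Let $U=\sum_iX_i^T\hat\Psi(r_i)$ and $\hat D=\sum_iX_i^T\dot{\hat\Psi}(r_i)X_i$. Define $\hat\beta$ by the linear equation
$$(I-\Delta)\{U-\hat D(\hat\beta-\tilde\beta)\}=\Delta\hat\beta. \tag{6}$$

## 3 Information bounds and asymptotic properties

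In this section, we state the lower bound, its sharpness, and the consequences for the two kinds of equation. Let $\beta_0$ be the true coefficient vector, $\mathcal A_0=\{j:\beta_{0j}\ne0\}$ and $\mathcal A=\{j:\hat\delta_j\neq1\}$. The following conditions are needed only in Proposition 4.

**C1.** The quantities $m$, $\Omega$ and $F$ are fixed, and $p^3/n\to0$.

**C2.** The eigenvalues of $\Sigma$ are bounded away from zero and infinity, and $E(v^Tx_{ij})^4$ is bounded uniformly over unit vectors $v$.

**C3.** We have $n_0=o(n)$, $p\sqrt n=o(n_0)$ and $\|\tilde\beta-\beta_0\|=O_p(\sqrt{p/n_0})$.

**C4.** The threshold $t_n=\lambda^{1/(1+\tau)}$ is bounded, $\sqrt{p/n_0}=o(t_n)$, and $\min_{j\in\mathcal A_0}|\beta_{0j}|\ge3t_n$.

**Remark.** The growth rate in C1 is that of Fu, Li and Wang (2020), who also assume a preliminary estimator. A sequence $n_0$ as in C3 exists whenever C1 holds. Condition C4 is a minimum signal condition.

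When $J(F)<\infty$, let $\theta_1\le\dots\le\theta_m$ be the eigenvalues of $R^{1/2}\mathcal I(u)R^{1/2}$, and put $\theta(x)=\theta_{\lceil mx\rceil}$. These are the efficiencies, direction by direction, relative to clean data.

**Proposition 1.** *For every $m$, $R$, $\Omega$, $0<\varepsilon\le1/2$ and $F\in\mathcal F(R,\varepsilon)$, we have*

*(1) $\displaystyle\int_\varepsilon^1\log_+\{1/\theta(x)\}\,dx\le\eta(\varepsilon)$, provided that $J(F)<\infty$;*

*(2) $J(F)\ge mW_\varepsilon(\mu)$.*

**Proposition 2.** *For every $0<\gamma<1$ there is $\varepsilon_0>0$, depending only on $\gamma$, with the following property. Let $0<\varepsilon\le\varepsilon_0$, take any list of $r$ positive numbers, and let $m$ be a sufficiently large multiple of $r$. Then there are a correlation matrix $R$, a positive definite matrix $\Omega$ and a law $F\in\mathcal F_0(R,\varepsilon)$ such that*

*(1) the eigenvalues of $R^{-1}\Omega$ are the given numbers, each repeated $m/r$ times;*

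*(2) $J(F)\le mW_{(1-\gamma)\varepsilon}(\mu)$.*

Together, these results show that for small $\varepsilon$ and large $m$,
$$W_\varepsilon(\mu)\ \le\ \inf_{(R,\Omega)\text{ with spectrum }\mu}\ \ \inf_{F\in\mathcal F(R,\varepsilon)}\frac{J(F)}m\ \le\ W_{(1-\gamma)\varepsilon}(\mu). \tag{7}$$
The required size of $m$ depends on $\gamma$, $\varepsilon$ and the spectrum. The threshold $\varepsilon_0$ does not depend on the spectrum, however ill-conditioned it is.

Since $\theta\ge1-\log_+(1/\theta)$, Proposition 1 also gives
$$m^{-1}\operatorname{tr}\{R\,\mathcal I(u)\}\ge1-\varepsilon-\eta(\varepsilon)=1-\{2+o(1)\}\,\varepsilon\log(1/\varepsilon),$$
uniformly in $m$ and $R$. The constant is that of (1). Hence, to first order, no correlation matrix is less favorable than independence for the average efficiency.

For the next result, let $\phi$ and $\Phi$ be the standard normal density and distribution function. Define $b>0$ and $c(\varepsilon)$ by
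$$\frac{2\phi(b)}b-2\Phi(-b)=\frac1{1-\varepsilon},\qquad c(\varepsilon)=\frac{1-\varepsilon}{\varepsilon}\{2\Phi(b)-1\}. \tag{8}$$
As $\varepsilon$ decreases to zero, $b$ increases to $0.436\ldots$ and $\varepsilon c(\varepsilon)$ increases to $0.337\ldots$. Thus $c(\varepsilon)<0.34/\varepsilon$.

**Proposition 3.** *Suppose that each $e_j$ is replaced, independently with probability $\varepsilon$, by an independent draw from a density $g$.*

*(1) There is a symmetric $g$, depending only on $\varepsilon$, such that for all $m$, $R$, $\Omega$ and every equation (5),*
$$V\succeq\{c(\varepsilon)\operatorname{tr}(\Omega)\,\Sigma\}^{-1}.$$

*(2) Let $m\ge2$ and $\Omega=I$, and let $R$ be exchangeable with correlation $\rho$. Then one equation (5) satisfies, for every $g$,*
$$V\preceq\Big\{1+\frac{1-\rho}{\varepsilon^2c(\varepsilon)}\Big\}\{c(\varepsilon)(m-1)\Sigma\}^{-1}.$$

Part (1) also holds in the oracle submodel, with $\Sigma$ replaced by its submatrix $\Sigma_{\mathcal A_0}$. Part (2), with $\rho\to1$ and $m\to\infty$, shows that $c(\varepsilon)$ is the exact constant for these outliers. The ceiling does not depend on $R$, whereas $W_\varepsilon(\mu)$ can be arbitrarily large.

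**Proposition 4.** *Let $F\in\mathcal F(R,\varepsilon)$ and assume C1–C4. There are numbers $J_L\to J(F)$ such that, for every sufficiently large fixed $L$, the solution of (6) satisfies, as $n\to\infty$,*

*(1) variable selection consistency: $P(\mathcal A=\mathcal A_0)\to1$;*

*(2) asymptotic normality: for all unit vectors $\alpha_n$,*
$$\sqrt n\,\alpha_n^T\Sigma_{\mathcal A_0}^{1/2}(\hat\beta-\beta_0)_{\mathcal A_0}\xrightarrow{d}N(0,1/J_L).$$

Here $1/\infty=0$. The procedure does not use $R$, $\Omega$, $\varepsilon$ or $F$. The result is pointwise in $F$: the value of $L$ needed for a given accuracy depends on $F$ and $\Omega$.

## 4 Examples

### 4.1 Exchangeable correlation

Let $\Omega=I$, and let $R$ be exchangeable with correlation $\rho\ge0$. Then $\mu_1=\dots=\mu_{m-1}=1/(1-\rho)$. Put $a=1-\varepsilon-1/m$ and suppose that $a>0$. Proposition 1 and Jensen's inequality give the first inequality in
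$$\frac{a\,e^{-\eta(\varepsilon)/a}}{1-\rho}\le\inf_{F\in\mathcal F(R,\varepsilon)}\frac{J(F)}m\le\frac{I_H(\varepsilon)}{1-\rho}.$$
For the second, write $e_j$ as a random intercept plus independent noise, and give the noise Huber's least favorable law. Adding the intercept cannot increase the information. As $m\to\infty$ and then $\varepsilon\to0$, both numerators have the expansion (1).

Take $m=10$ and $\varepsilon=0.05$. The choice $s=10$ gives $\eta(\varepsilon)\le0.569$, so the information per measurement is at least $0.435/(1-\rho)$ under every contamination. The componentwise ceiling is $c(0.05)\approx6.23$.

At $\rho=0.99$, under the outliers of Proposition 3(1), every version of RTGEE therefore has more than six times the asymptotic variance of (6) with large $L$. The ratio tends to infinity as $\rho\to1$. At the value $\rho=0.7$ simulated by Fu, Li and Wang (2020), these bounds do not separate the methods.

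### 4.2 Information concentrated in few directions

Suppose that a fraction $\alpha$ of the eigenvalues equal one and the others tend to zero. For $\alpha>\varepsilon$, the fraction of the clean information guaranteed by (4) is
$$(1-\varepsilon/\alpha)\exp\{-\eta(\varepsilon)/(\alpha-\varepsilon)\}.$$
By (7), the worst case for large clusters has three regimes as $\varepsilon\to0$ with $a$ fixed.

| Fraction $\alpha$ of informative directions | Worst-case fraction of information kept |
|---|---|
| $a\varepsilon$, with $0<a<1$ | $0$ |
| $a\varepsilon$, with $a>1$ | $\varepsilon^{2/(a-1)+o(1)}$ |
| $a\varepsilon\log(1/\varepsilon)$, with $a>0$ | $e^{-2/a}+o(1)$ |

## 5 Conclusions

This article shows that cellwise outliers cause two kinds of loss. Their values can remove a fraction $\varepsilon$ of the directions entirely. Their unknown positions can lower the log-determinant of the remaining information by about twice the entropy of the positions. Formula (4) accounts for both, and to first order nothing worse can happen. Componentwise equations can lose far more, and no choice of working correlation repairs this.

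The sharpness is first order in $\varepsilon$, and is over pairs $(R,\Omega)$ with a given spectrum. We have not found the exact least information for a fixed pair and a fixed $\varepsilon$. Outliers that depend on the covariates can cause bias and are not covered. The estimator (6) is meant to establish attainability, and we have not studied its finite sample behavior.

## Appendix: Proofs

### A.1 Proof of Proposition 1

Write $\mathrm{MI}$ for mutual information. We use the following case of Efroimovich's (1979) inequality; see also Aras et al. (2019). If $w$ has finite Fisher information matrix $\Theta$, and $Z\sim N(0,S)$ is independent of $w$ with $S\succ0$, then
$$2\,\mathrm{MI}(Z;w+Z)\le\log\det(I+S\Theta). \tag{9}$$
Indeed, a density with Fisher matrix $\mathcal I$ has entropy at least $\frac12\log\det(2\pi e\,\mathcal I^{-1})$, by Stam's inequality. The posterior density of $Z$ has expected Fisher matrix $S^{-1}+\Theta$, and Jensen's inequality gives (9).

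We may assume that $J(F)<\infty$. Put $w=R^{-1/2}u$ and $\xi=R^{-1/2}e$. Then $\Theta=\mathcal I(w)$ is positive definite with eigenvalues $\theta_j$. Take $Z$ independent of $(u,e,B)$, and let $\sigma_1\ge\dots\ge\sigma_m$ be the eigenvalues of $S$.

The entropy of $B$ is at most $mh(\varepsilon)$, by subadditivity and concavity. The chain rule therefore gives
$$\mathrm{MI}(Z;w+Z)\ge\mathrm{MI}(Z;w+Z\mid B)-mh(\varepsilon).$$

Given $B$, the vector $w-\xi$ lies in the span of the $|B|$ columns of $R^{-1/2}$ indexed by $B$. Let the columns of $O_B$ be an orthonormal basis of the orthogonal complement. Then $O_B^T(w+Z)=O_B^T\xi+O_B^TZ$, and $\xi$ is standard normal given $B$. Data processing and Cauchy's interlacing theorem give
$$2\,\mathrm{MI}(Z;w+Z\mid B)\ge E\log\det(I+O_B^TSO_B)\ge E\sum_{j>|B|}\log(1+\sigma_j).$$
Combining these bounds with (9), we obtain
$$E\sum_{j>|B|}\log(1+\sigma_j)\le\log\det(I+S\Theta)+2mh(\varepsilon). \tag{10}$$
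By continuity, (10) holds for every positive semidefinite $S$.

Let $d$ be the number of $\theta_j$ below one, and fix $s>0$. Give $S$ the eigenvectors of $\Theta$, with $\sigma_j=s/\theta_j$ for $j\le d$ and $\sigma_j=0$ otherwise. Then $\log\det(I+S\Theta)=d\log(1+s)$. By concavity of the logarithm,
$$\log(1+s/\theta)\ge\log(1+s)+\frac s{1+s}\log\frac1\theta .$$
Hence (10) yields
$$\frac s{1+s}\,E\sum_{j>|B|}\log_+\frac1{\theta_j}\le2mh(\varepsilon)+\varepsilon m\log(1+s).$$
The sum on the left equals $mG(|B|/m)$, where $G(t)=\int_t^1\log_+\{1/\theta(x)\}\,dx$. The function $G$ is convex and nonincreasing, so $EG(|B|/m)\ge G(\varepsilon)$. Optimizing over $s$ proves part (1).

For part (2), the trace rearrangement inequality gives
$$J(F)=\operatorname{tr}(R^{-1/2}\Omega R^{-1/2}\Theta)\ge\sum_j\mu_j\theta_j\ge m\int_\varepsilon^1\mu(x)\theta(x)\,dx.$$
The function $\theta\mapsto\mu\theta+\nu\log_+(1/\theta)$ is smallest at $\theta=\min(1,\nu/\mu)$. Thus
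$$\mu\theta+\nu\log_+(1/\theta)\ge\min(\mu,\nu)+\nu\log_+(\mu/\nu).$$
Integrate over $[\varepsilon,1]$, and use part (1) and (4). ∎

### A.2 Two lemmas

For a univariate density $f$, write $I(f)$ for its Fisher information.

**Lemma 1.** *The map $\pi\mapsto I(\phi*\pi)$ on probability measures is bounded by one and weakly continuous. For a finite mixture of nondegenerate multivariate normal laws with fixed weights, each $\mathcal I_{jj}$ is continuous in the means and covariances.*

*Proof.* For a mixture $f=\int f_t\,d\pi(t)$, the Cauchy–Schwarz inequality gives
$$\frac{(\partial_jf)^2}{f}\le\int\frac{(\partial_jf_t)^2}{f_t}\,d\pi(t).$$
In both settings, the two sides converge pointwise along a convergent sequence. The integral of the right side also converges, and it equals one in the first setting. The generalized dominated convergence theorem completes the proof. ∎

The next lemma says that a known random codebook, used above capacity, removes almost as much Fisher information as Gaussian noise of the same variance.

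**Lemma 2.** *Fix $0<\delta<1/2$, an integer $N$ with $\delta^3\log N\ge1$, and a finite set $\mathcal P\subset(0,\infty)$. For each $k$, let $P=\operatorname{diag}(P_1,\dots,P_d)$ have entries in $\mathcal P$ and satisfy*
$$\frac12\sum_{j=1}^d\log(1+P_j)\le(1-2\delta)k\log N. \tag{11}$$
*Let $\mathcal G=(g_{al})_{a\le k,\,l\le N}$ consist of independent $N(0,P)$ vectors. For $\ell\in\{1,\dots,N\}^k$, put $t(\ell)=k^{-1/2}\sum_ag_{a\ell_a}$. Let $w=\xi+t(\ell)$, where $\xi\sim N(0,I)$, $\ell$ is uniform, and $\xi,\ell,\mathcal G$ are independent. Then, as $k\to\infty$, uniformly in $j$,*
$$E\,\mathcal I_{jj}(w\mid\mathcal G)\le\frac1{1+(1-\delta)P_j}+o(1).$$

*Proof.* Write $q(\ell,\ell')$ for the fraction of coordinates in which $\ell$ and $\ell'$ agree.

**Step 1: posterior draws have small overlap.** Draw $\ell'$ from the posterior law of $\ell$ given $(w,\mathcal G)$, conditionally independently of $\ell$. We show that
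$$\Pr\{q(\ell,\ell')\ge\delta\}\le e^{-\sqrt k}+e^{\delta\sqrt k}(2/e)^k. \tag{12}$$

Let $f_{\mathcal G}$ be the density of $w$ given $\mathcal G$, and let $f_0$ be the $N(0,I+P)$ density. The event $\mathcal E=\{f_{\mathcal G}(w)\ge e^{-\sqrt k}f_0(w)\}$ fails with probability at most $e^{-\sqrt k}$.

Fix $A\subseteq\{1,\dots,k\}$ and put $q=|A|/k$. Given $(\ell,w,\mathcal G)$, the probability that $\ell'$ agrees with $\ell$ exactly on $A$ is $Z_A/f_{\mathcal G}(w)$, where
$$Z_A=N^{-k}\sum_{\ell'\text{ agreeing with }\ell\text{ exactly on }A}\phi_d\{w-t(\ell')\}$$
and $\phi_d$ is the standard normal density on $\mathbb R^d$.

Condition on $\ell$, $\xi$ and the vectors $g_{a\ell_a}$, and average over the rest of $\mathcal G$. The conditional mean of $Z_A$ is at most $N^{-|A|}f_A(w)$. Here $f_A$ is the normal density with mean $t_A=k^{-1/2}\sum_{a\in A}g_{a\ell_a}$ and covariance $I+(1-q)P$. The inequality $\min(1,x)\le x^\delta$ and Jensen's inequality give
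$$\Pr(\mathcal E,\text{ agreement exactly on }A)\le e^{\delta\sqrt k}N^{-\delta|A|}E\{f_A(w)/f_0(w)\}^\delta. \tag{13}$$

Put $\rho_j^2=qP_j/(1+P_j)$. Let $U_j$ and $V_j$ be the standardized versions of $w_j$ and $w_j-t_{Aj}$. Their correlation is $(1-\rho_j^2)^{1/2}$, and
$$\log\frac{f_A(w)}{f_0(w)}=\frac12\sum_j\{-\log(1-\rho_j^2)+U_j^2-V_j^2\}.$$
The summands are independent. Also, $(U_j^2-V_j^2)/2$ is $\rho_j$ times a product of two independent standard normal variables. Therefore
$$E\{f_A(w)/f_0(w)\}^\delta=\prod_j(1-\rho_j^2)^{-\delta/2}(1-\delta^2\rho_j^2)^{-1/2}.$$

Bernoulli's inequality gives $1-\delta^2\rho_j^2\ge(1-\rho_j^2)^{\delta^2}$ and $1-\rho_j^2\ge(1+P_j)^{-q}$. By (11), the product is at most
$$N^{\delta(1+\delta)(1-2\delta)|A|}\le N^{\delta(1-\delta)|A|}.$$
If $|A|\ge\delta k$, the right side of (13) is thus at most $e^{\delta\sqrt k}N^{-\delta^3k}\le e^{\delta\sqrt k-k}$. Summing over at most $2^k$ sets proves (12).

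**Step 2: reduction to finite mixtures.** Fix $j$, and let $\pi$ be the posterior law of $\ell$ given $\mathcal G$ and all coordinates of $w$ except $w_j$. The random measure $\pi$ is independent of the $j$th coordinates of the vectors $g_{al}$. The conditional density of $w_j$ is $\sum_\ell\pi(\ell)\phi\{\cdot-t_j(\ell)\}$, and its expected Fisher information equals $E\,\mathcal I_{jj}(w\mid\mathcal G)$.

For a positive semidefinite $M\times M$ correlation matrix $Q$, define
$$\kappa(Q)=E\,I\Big\{\frac1M\sum_{i=1}^M\phi(\cdot-y_i)\Big\},\qquad y\sim N(0,P_jQ).$$
By Lemma 1, $\kappa$ is continuous and at most one.

Draw $\ell^1,\dots,\ell^M$ independently from $\pi$, and put $Q_{ii'}=q(\ell^i,\ell^{i'})$. Given these draws, $(t_j(\ell^i))_{i\le M}$ has law $N(0,P_jQ)$. Convexity of the Fisher information gives
$$E\,\mathcal I_{jj}(w\mid\mathcal G)\le E\kappa(Q). \tag{14}$$

Condition (11) remains true after deleting coordinate $j$. In that reduced model, each pair $(\ell^i,\ell^{i'})$ with $i\ne i'$ has the law of $(\ell,\ell')$ in Step 1. Hence, for fixed $M$, all off-diagonal entries of $Q$ lie in $[0,\delta]$ with probability tending to one, uniformly in $j$.

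**Step 3: a bound on $\kappa$.** Put $\kappa_0=1/\{1+(1-\delta)P_j\}$ and fix $\alpha>0$. We show that, for large $M$, every $Q$ with off-diagonal entries in $[0,\delta]$ satisfies $\kappa(Q)\le\kappa_0+3\alpha$.

First suppose that $Q$ has order $M_0$ and that all its off-diagonal entries equal $q\in[0,\delta]$. A common shift does not change the Fisher information, so we may take the $y_i$ to be independent $N(0,P_j(1-q))$ variables. By the strong law and Lemma 1,
$$\kappa(Q)\to\frac1{1+P_j(1-q)}\le\kappa_0\qquad(M_0\to\infty).$$
The same argument applies along any convergent sequence of values of $q$, so the convergence is uniform on $[0,\delta]$. Fix $M_0$ so that all these matrices have $\kappa\le\kappa_0+\alpha$.

By uniform continuity, we can divide $[0,\delta]$ into finitely many intervals with the following property. A correlation matrix of order $M_0$ whose off-diagonal entries lie in one interval has $\kappa\le\kappa_0+2\alpha$.

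For a general $Q$, color each pair of indices by the interval that contains its entry. By Ramsey's theorem, there is $M_1$ such that any $M_1$ indices contain a monochromatic set of size $M_0$. Remove such sets until fewer than $M_1$ indices remain. Convexity gives
$$\kappa(Q)\le\kappa_0+2\alpha+M_1/M,$$
which proves the claim for $M\ge M_1/\alpha$. Since $\mathcal P$ is finite and $\alpha$ is arbitrary, (14) proves the lemma. ∎

### A.3 Proof of Proposition 2

**Parameters.** Put $\varepsilon'=(1-\gamma)\varepsilon$, $\delta=\gamma/5$, $N=\lfloor\delta/\varepsilon\rfloor$ and $k=\lceil(1-\delta)\varepsilon m\rceil$. Choose $\varepsilon_0$ so that, for $\varepsilon\le\varepsilon_0$,
$$\delta^3\log N\ge1,\qquad \eta(\varepsilon')+\varepsilon\le2(1-2\delta)(1-\delta)^2\varepsilon\log N. \tag{15}$$
This is possible because $\eta(\varepsilon')\sim2(1-5\delta)\varepsilon\log(1/\varepsilon)$ and $(1-2\delta)(1-\delta)^2\ge1-4\delta$. The choice depends only on $\gamma$.

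Let $\mu_1\ge\dots\ge\mu_m$ be the repeated list, and let $\nu'$ be the level in (4) for $\varepsilon'$. Neither the function $\mu(x)$ nor $\nu'$ depends on $m$. For $j>k$, define $P_j>0$ by
$$1+(1-\delta)P_j=e^{\varepsilon}\max(1,\mu_j/\nu'). \tag{16}$$
We have $k/m\ge\varepsilon'$ and $(1-\delta)\log(1+P_j)\le\log\{1+(1-\delta)P_j\}$. Hence
$$\frac12\sum_{j>k}\log(1+P_j)\le\frac{m\{\eta(\varepsilon')+\varepsilon\}}{2(1-\delta)}\le(1-2\delta)k\log N,$$
by (15). Thus (11) holds with $d=m-k$.

**The outliers.** Divide the cells into $\lfloor m/N\rfloor$ sections of size $N$, leaving any remainder unused. Let the cells enter $B$ independently with probability $\varepsilon$. A section meets $B$ with probability
$$1-(1-\varepsilon)^N\ge N\varepsilon(1-\delta/2).$$
By the law of large numbers, the probability $p_m$ that fewer than $k$ sections meet $B$ tends to zero. On that event, put $z=0$.

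Otherwise, let $\mathcal S$ be the set of the first $k$ sections that meet $B$. In each section $a\in\mathcal S$, choose one cell of $B$ uniformly. Give $z$ the value $k^{-1/2}(1+\sigma\zeta_a)$ at that cell, where $\sigma>0$ and the $\zeta_a$ are independent standard normal variables. All other entries of $z$ are zero. Given $\mathcal S$, the chosen positions are independent and uniform in their sections.

**The covariance matrices.** Choose a vector $v_a\in\mathbb R^k$ for each section, so that any $k$ of these vectors are linearly independent. For each cell $l$, draw an independent vector $g_l\sim N(0,\operatorname{diag}(P_{k+1},\dots,P_m))$. For $T>0$, let $H$ be the $m\times m$ matrix whose column for cell $l$ in section $a$ is
$$\begin{pmatrix}(T/\sigma)v_a\\ g_l\end{pmatrix}.$$
For unused cells, take the upper block to be zero. For large $m$ the first $k$ rows have rank $k$. Hence, almost surely, $H$ is invertible for all $T,\sigma>0$.

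Fix such vectors $g_l$. Let $w=\xi+Hz$, with $\xi\sim N(0,I)$ independent of $(B,z)$. Put $C=D_0H^{-1}$, where the positive diagonal matrix $D_0$ makes the rows of $C$ unit vectors. Define
$$R=CC^T,\qquad\Omega=C\operatorname{diag}(\mu_j)C^T,\qquad u=Cw=C\xi+D_0z.$$
Then $R$ is a correlation matrix, $R^{-1}\Omega$ has eigenvalues $\mu_j$, and the law $F$ of $u$ belongs to $\mathcal F_0(R,\varepsilon)$. Moreover,
$$J(F)=\sum_j\mu_j\mathcal I_{jj}(w).$$

**The information.** Condition on $\mathcal S$, and subtract the constant $(T/\sigma)k^{-1/2}\sum_{a\in\mathcal S}v_a$ from the first $k$ coordinates of $w$. The result is a finite normal mixture.

As $\sigma\to0$, its means and covariances converge to those of a law with two independent blocks. The first block is normal with covariance $I+T^2k^{-1}\sum_{a\in\mathcal S}v_av_a^T$, so its Fisher information tends to zero as $T\to\infty$. The second block, denoted by $w^{\mathcal S}$, is the vector of Lemma 2 for the codebook formed by the sections in $\mathcal S$.

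There are finitely many sets $\mathcal S$. Convexity and Lemma 1 therefore give
$$\limsup_{T\to\infty}\limsup_{\sigma\to0}J(F)\le p_m\sum_j\mu_j+\sum_{\mathcal S}\Pr(\mathcal S)\sum_{j>k}\mu_j\mathcal I_{jj}(w^{\mathcal S}). \tag{17}$$
By Lemma 2 and (16), the mean of the right side over the vectors $g_l$ is at most
$$e^{-\varepsilon}\sum_{j>k}\min(\mu_j,\nu')+o(m)\le m\{e^{-\varepsilon}W_{\varepsilon'}(\mu)+o(1)\}.$$
For large $m$, this is strictly below $mW_{\varepsilon'}(\mu)$. Choose vectors $g_l$ for which $H$ is invertible and the right side of (17) is at most its mean. Then choose $T$ large and $\sigma$ small. ∎

### A.4 Proof of Proposition 3

**Part (1).** Let $\psi_H(x)=\max\{-b,\min(x,b)\}$. Let $g$ be even, vanish on $[-b,b]$, and satisfy
$$g(x)=\frac{1-\varepsilon}{\varepsilon}\int_b^xe^{-b(x-y)/\varepsilon}(y-b)\phi(y)\,dy,\qquad x>b.$$
Its integral is $2(1-\varepsilon)\{\phi(b)/b-\Phi(-b)\}=1$, by (8).

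Each $u_j$ has density $f=(1-\varepsilon)\phi+\varepsilon g$. Put $\bar f=(1-\varepsilon)\phi+g$. Since $\varepsilon g'+bg=(1-\varepsilon)(x-b)\phi$ for $x>b$, we have $-f'=\psi_H\bar f$ on the whole line. Consequently,
$$\int\psi_H^2\bar f=\int\psi_H'f=(1-\varepsilon)\{2\Phi(b)-1\}=\varepsilon c(\varepsilon). \tag{18}$$

Given $e$, the variables $u_j$ are independent. Thus $K\succeq\operatorname{diag}(v_j)$, where, with $a_j=\int\psi_jg$,
$$v_j=E\operatorname{Var}\{\psi_j(u_j)\mid e\}=\varepsilon\int(\psi_j-a_j)^2\{(1-\varepsilon)\phi+g\}>0. \tag{19}$$
Integration by parts gives $\Gamma_{jj}=\int(\psi_j-a_j)\psi_H\bar f$. By the Cauchy–Schwarz inequality, (18) and (19), we have $\Gamma_{jj}^2\le c(\varepsilon)v_j$. The matrix Cauchy–Schwarz inequality and (2) now give
$$V^{-1}\preceq E(X^T\Gamma K^{-1}\Gamma X)\preceq\sum_j\frac{\Omega_{jj}\Gamma_{jj}^2}{v_j}\,\Sigma\preceq c(\varepsilon)\operatorname{tr}(\Omega)\Sigma.$$
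The same argument applies to any subset of the columns of $X$, even when $A$ depends on all of them.

**Part (2).** Take $\psi_j=\psi_H$ and $A(X)=X^T(I-\mathbf 1\mathbf 1^T/m)$. By exchangeability,
$$V=\frac{K_{11}-K_{12}}{(m-1)\Gamma_{11}^2}\,\Sigma^{-1}.$$
For every $g$, we have $\Gamma_{11}\ge(1-\varepsilon)\{2\Phi(b)-1\}=\varepsilon c(\varepsilon)$. Formula (19) also holds for every $g$. Expanding the square and using (18), we get
$$v_1\le\varepsilon\Big\{b^2+(1-\varepsilon)\int\psi_H^2\phi\Big\}=\varepsilon^2c(\varepsilon).$$
Finally, since $\psi_H$ is 1-Lipschitz,
$$K_{11}-K_{12}=v_1+\tfrac12(1-\varepsilon)^2E\{\psi_H(e_1)-\psi_H(e_2)\}^2\le\varepsilon^2c(\varepsilon)+1-\rho.$$
Substitution gives the result. ∎

### A.5 Proof of Proposition 4

Put $a_l=E\operatorname{tr}\{\Omega\dot\Psi_l(u)\}$, $C_{ll'}=E\{\Psi_l(u)^T\Omega\Psi_{l'}(u)\}$ and $\omega=(C+L^{-1}I)^{-1}a$. Write $\Psi_\omega=\sum_l\omega_l\Psi_l$. The vector $\omega$ maximizes $\Lambda(\Psi_\omega)-\|\omega\|^2/L$, so
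$$\Lambda(\Psi_\omega)\ge\max_{l\le L}\Lambda(\Psi_l)-1/L.$$
By (3) and density, the right side tends to $J(F)>0$. Hence $\omega^Ta>0$ for large $L$. Define
$$J_L=\frac{(\omega^Ta)^2}{\omega^TC\omega}=\sup_{t\in\mathbb R}\Lambda(t\Psi_\omega).$$
Then $\Lambda(\Psi_\omega)\le J_L\le J(F)$, and so $J_L\to J(F)$. Fix such an $L$.

Put $d=\tilde\beta-\beta_0$. With probability tending to one, $\|d\|\le t_n$. On this event, $\hat\delta_j=1$ for $j\notin\mathcal A_0$. For $j\in\mathcal A_0$, we have $|\tilde\beta_j|\ge2|\beta_{0j}|/3\ge2t_n$, so $\hat\delta_j\le t_n/|\tilde\beta_j|\le1/2$. This proves part (1).

On the same event, $\hat\beta$ vanishes outside $\mathcal A_0$. Let $G=\operatorname{diag}\{\hat\delta_j/(1-\hat\delta_j)\}_{j\in\mathcal A_0}$. Then $\|G\|\le1$ and $\|G\beta_{0,\mathcal A_0}\|\le3t_n\sqrt p=o(\sqrt n)$. Equation (6) becomes
$$(\hat D_{\mathcal A_0\mathcal A_0}+G)(\hat\beta-\beta_0)_{\mathcal A_0}=(U+\hat Dd)_{\mathcal A_0}-G\beta_{0,\mathcal A_0}. \tag{20}$$

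We now condition on $\tilde\beta$. Since $u_i=r_i+X_id$, Taylor's theorem gives
$$\Psi_l(r_i)+\dot\Psi_l(r_i)X_id=\Psi_l(u_i)+\varrho_{il},\qquad\|\varrho_{il}\|=O\{\min(\|X_id\|,\|X_id\|^2)\}.$$
By C2, the mean of $\sum_iX_i^T\varrho_{il}$ has norm $O(n\|d\|^2)$, and the trace of its covariance is $O(np\|d\|^2)$. By C1 and C3, this sum has norm $o_p(\sqrt n)$.

Similarly, the mean of $n_1^{-1}\sum_iX_i^T\dot\Psi_l(r_i)X_i$ is within $O(\|d\|)$ of $a_l\Sigma$ in operator norm. Its deviation from the mean is $O_p(p/\sqrt n)$ in Frobenius norm. Both errors are $o_p(p^{-1/2})$. The same moment bounds give $\hat a\to a$ and $\hat C\to C$ in probability, and hence $\hat\omega\to\omega$.

Put $S_l=n_1^{-1/2}\sum_i\{X_i^T\Psi_l(u_i)\}_{\mathcal A_0}$. By (2), $S_l$ has mean zero and norm $O_p(\sqrt p)$. Substitution in (20) gives
$$\sqrt{n_1}\,(\hat\beta-\beta_0)_{\mathcal A_0}=(\hat\omega^Ta)^{-1}\Sigma_{\mathcal A_0}^{-1}\sum_l\hat\omega_lS_l+o_p(1),$$
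where the remainder is measured in Euclidean norm. By C2 and Lyapunov's theorem, $(\alpha_n^T\Sigma_{\mathcal A_0}^{-1/2}S_l)_{l\le L}$ converges in law to $N(0,C)$. Since $n_1/n\to1$, Slutsky's theorem proves part (2). ∎

## References

Alqallaf, F., Van Aelst, S., Yohai, V. J. and Zamar, R. H. (2009). Propagation of outliers in multivariate data. *Annals of Statistics* 37, 311–331.

Aras, E., Lee, K.-Y., Pananjady, A. and Courtade, T. A. (2019). A family of Bayesian Cramér–Rao bounds, and consequences for log-concave priors. arXiv:1902.08582.

Barbier, J., Dia, M., Macris, N. and Krzakala, F. (2016). The mutual information in random linear estimation. *54th Allerton Conference on Communication, Control, and Computing*.

Bickel, P. J. (1982). On adaptive estimation. *Annals of Statistics* 10, 647–671.

Brown, L. D. (1971). Admissible estimators, recurrent diffusions, and insoluble boundary value problems. *Annals of Mathematical Statistics* 42, 855–903.

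Collins, J. R. and Wiens, D. P. (1985). Minimax variance M-estimators in ε-contamination models. *Annals of Statistics* 13, 1078–1096.

Efroimovich, S. Y. (1979). Information contained in a sequence of observations (in Russian). *Problems of Information Transmission* 15(3), 24–39.

Fan, Y., Qin, G. and Zhu, Z. (2012). Variable selection in robust regression models for longitudinal data. *Journal of Multivariate Analysis* 109, 156–167.

Fu, L., Li, J. and Wang, Y.-G. (2020). Robust approach for variable selection with high dimensional longitudinal data analysis. arXiv:2011.06241.

Huber, P. J. (1964). Robust estimation of a location parameter. *Annals of Mathematical Statistics* 35, 73–101.

Hubert, M., Raymaekers, J. and Rousseeuw, P. J. (2026). Cellwise outliers. arXiv:2604.14182.

Joseph, A. and Barron, A. R. (2012). Least squares superposition codes of moderate dictionary size are reliable at rates up to capacity. *IEEE Transactions on Information Theory* 58, 2541–2557.

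Leung, G. and Barron, A. R. (2006). Information theory and mixing least-squares regressions. *IEEE Transactions on Information Theory* 52, 3396–3410.

Li, G., Lian, H., Feng, S. and Zhu, L. (2013). Automatic variable selection for longitudinal generalized linear models. *Computational Statistics & Data Analysis* 61, 174–186.

Loh, P.-L. and Tan, X. L. (2018). High-dimensional robust precision matrix estimation: cellwise corruption under ε-contamination. *Electronic Journal of Statistics* 12, 1429–1467.

Lounici, K. and Pacreau, G. (2023). Robust covariance estimation with missing values and cell-wise contamination. arXiv:2306.00752.

Lv, J., Yang, H. and Guo, C. (2015). An efficient and robust variable selection method for longitudinal generalized linear models. *Computational Statistics & Data Analysis* 82, 74–88.

Newey, W. K. (1988). Adaptive estimation of regression models via moment restrictions. *Journal of Econometrics* 38, 301–339.

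Portnoy, S. L. (1977). Robust estimation in dependent situations. *Annals of Statistics* 5, 22–43.

Raymaekers, J. and Rousseeuw, P. J. (2021). Handling cellwise outliers by sparse regression and robust covariance. *Journal of Data Science, Statistics, and Visualisation* 1. arXiv:1912.12446.

Reeves, G., Xu, J. and Zadik, I. (2019). The all-or-nothing phenomenon in sparse linear regression. arXiv:1903.05046.

Ueki, M. (2009). A note on automatic variable selection using smooth-threshold estimating equations. *Biometrika* 96, 1005–1011.

van der Vaart, A. W. (1998). *Asymptotic Statistics*. Cambridge University Press.
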